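# On the Attack Difference in Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training differentiates the loss at a worst-case input, so its update is ambiguous when that input is far from unique. Xing, Song and Cheng (2021) test for this by attacking a network twice and recording the distance between the results, which they call the attack difference. We ask how small this distance can be. For wide networks with Gaussian output weights and input dimension $d\to\infty$, we prove a lower bound that holds for every attack set and depends only on how much the attack gains. For a two-layer ReLU network, if the attack raises the output by $\Delta\sqrt d$, then two near-optimal attacks are at an angle of at least $\Delta^2/\pi$. The bound extends the de Almeida–Thouless stability condition to arbitrary subsets of the sphere, and it is sharp. Under an $\mathcal L_2$ attack of relative radius $\epsilon$, the attack difference is $L\epsilon^2/\pi+O(\epsilon^4)$ for a ReLU network with $L$ hidden layers, while for smooth activations it vanishes up to an explicit critical radius. An arbitrarily small relative perturbation of the weights moves the exact attack by the same angle. For a two-layer ReLU network, it changes the training gradient by a fraction of about $\sqrt2\,\epsilon/\pi$.

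## 1 INTRODUCTION

Each step of adversarial training replaces an input $x$ by $x+A(f_\theta,x,y)$, where
$$A(f_\theta,x,y)=\operatorname*{argmax}_{z\in\mathcal R}\ l(f_\theta(x+z),y),$$
and then differentiates in $\theta$ with the attack held fixed. If two distant attacks are almost equally good, the step depends on which one the attacker returns.

Xing, Song and Cheng (2021) locate this problem in linear regression. There the population adversarial loss is non-differentiable at no more than two parameter values, and they smooth it by shrinking the attack. For neural networks they use an experiment instead: run the attack from two starting points and measure the *attack difference*. On CIFAR-10 it is about 0.17 at $\mathcal L_2$ radius 0.5 and reaches 1.5 at radius 3. This raises a question. Is a positive attack difference forced by the network, or can a suitable attack set or activation function remove it?

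Three lines of work are related. The first concerns the smoothness of the adversarial loss. Sinha et al. (2018) obtain smoothness when the inner problem is strongly concave. Liu et al. (2020) and Xiao et al. (2022) allow the gradient to jump and work with an upper bound on the jump. Empirically, Madry et al. (2018) find many distant attacks with similar losses, and Xie et al. (2020) find that smooth activations improve adversarial training. The second line shows that random networks have adversarial examples (Daniely and Schacham, 2020; Bubeck et al., 2021; Montanari and Wu, 2022), but does not describe the set of optimal attacks. The third is the theory of spin glasses. A wide random network is close to a spherical spin glass in its input, a connection noted by Bubeck et al. (2021) and studied with the replica method by Winer and Hanin (2025).

Our contributions are as follows.

First, we prove a lower bound on the attack difference for every attack set, even after an arbitrary fixed function is added to the network. If the activation has a kink, every attack that gains order $\sqrt d$ has a positive attack difference (Section 2).

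Secondly, we compute the attack difference under $\mathcal L_2$ attacks. The result shows that the general bound has the best constant for ReLU networks and gives the exact threshold for smooth networks (Section 3).

Thirdly, we compute the resulting jump of the training gradient in two-layer networks. It occurs at typical weights, in contrast to the isolated singularities of the linear model (Section 4).

The closest mathematical results are those of Auffinger and Chen (2018) on distances between near-maximizers and of Chen and Sen (2017) on chaos of the maximizer. Both treat even, analytic covariances on the sphere and rely on the Parisi formula. Section 3 adapts their method to network kernels, which have odd terms and may be singular. Section 2 needs a different argument, because it assumes nothing about the index set. Multiple-peak theorems for general Gaussian fields (Chatterjee, 2014; Ding et al., 2015) assume superconcentration, which we do not.

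Throughout, $\|x\|=1$ and the network normalizes its input. An attack is therefore a point of
$$\mathcal T=\{(x+z)/\|x+z\|:z\in\mathcal R\}\subset S^{d-1},$$
which we assume compact. The network has a fixed number $L$ of hidden layers of width $h$:
$$\Phi_0(u)=u,\qquad \Phi_k(u)=h^{-1/2}\phi(W_k\Phi_{k-1}(u)),\qquad f_\theta(u)=a^\top\Phi_L(u).\tag{1}$$
Here $\theta=W_1^\top$, and all entries of $W_1,\dots,W_L,a$ are independent $N(0,1)$. The case $L=1$ is the two-layer network. The activation $\phi$ is Lipschitz and not affine, with $\mathbb E\phi(Z)^2=1$ and $\mathbb E\phi'(Z)\ne0$ for $Z\sim N(0,1)$. We let $d\to\infty$ with $h/d\to\infty$. Unlike in the theorems of Xing et al. (2021), the initialization does not vanish, and radii are fixed fractions of $\|x\|$.

Let $\kappa_1(s)=\mathbb E\phi(Z)\phi(Z')$ for standard normals with correlation $s$, and let $\kappa$ be its $L$-fold composition (Daniely et al., 2016). By Hermite expansion,
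$$\kappa(s)=\sum_{p\ge0}c_ps^p,\qquad c_p\ge0,\quad c_1>0,\quad \kappa'(1)=(\mathbb E\phi'(Z)^2)^L<\infty .$$
Infinitely many $c_p$ are positive, so all derivatives of $\kappa$ are positive on $(0,1)$. For ReLU, $\phi(z)=\sqrt2\max(z,0)$, we have (Cho and Saul, 2009)
$$\kappa_1'(\cos\delta)=1-\frac\delta\pi,\qquad \kappa_1''(\cos\delta)=\frac1{\pi\sin\delta}.\tag{2}$$

For a loss that is monotone in the output, the attack maximizes $f_\theta$ or $-f_\theta$, according to the label. For the squared loss it is the better of these two maximizers. Both problems have the same law, so we study the first. Attacks change the output on the scale $\sqrt d$. We call $u\in\mathcal T$ *$\tau$-optimal* for $f$ if $f(u)\ge\max_{\mathcal T}f-\tau\sqrt d$, and define the attack difference as
$$\mathrm{AD}_\tau(f)=\max\{\angle(u,v):\ u,v\text{ are $\tau$-optimal for }f\}.$$
This is the largest possible disagreement between two runs that both reach accuracy $\tau$.

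## 2 GENERAL ATTACKS

Call a sequence of feature maps $\Phi:S^{d-1}\to\mathbb R^h$ *regular* if their Lipschitz constants are bounded and
$$\sup_{u,v}|\Phi(u)^\top\Phi(v)-\kappa(u\cdot v)|\to0 .$$
The features in (1) are regular on events of probability tending to 1 (Lemma 1). The next theorem therefore applies to (1) after conditioning on the hidden weights.

**Theorem 1.** *Let $f=a^\top\Phi$, where $\Phi$ is regular and $a\sim N(0,I_h)$. For each $d$, let $\mathcal T\subset S^{d-1}$ be any nonempty compact set and $F:\mathcal T\to\mathbb R$ any deterministic continuous function. Suppose that*
$$\liminf_{d\to\infty}\ d^{-1/2}\Big(\mathbb E\max_{\mathcal T}(F+f)-\max_{\mathcal T}F\Big)\ge\Delta>0 .$$
*If $\delta\in(0,\pi/2]$ satisfies*
$$\Delta^2\,\kappa''(\cos\delta)>\kappa'(1)^2,\tag{3}$$
*then for every $\tau>0$, with probability tending to 1, $\mathrm{AD}_\tau(F+f)\ge\delta$.*

The proof is in Appendix B. The angle $\delta$ does not depend on $\tau$, so a tighter accuracy requirement does not remove the disagreement. If $\phi'$ has a jump, then $\kappa''(1)=\infty$, and (3) holds for some $\delta>0$ whatever the value of $\Delta$.

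**Corollary 2.** *For a two-layer ReLU network in the setting of Theorem 1, with probability tending to 1,*
$$\mathrm{AD}_\tau(F+f)\ge\Delta^2/\pi .$$
*In particular, for $F=0$ and the $\mathcal L_\infty$ attack $\|z\|_\infty\le\epsilon/\sqrt d$ with $0<\epsilon<1$, the attack difference is at least $\epsilon^2/(\pi^2(1+\epsilon^2))$.*

**Remark 1.** Let $\Lambda$ be the average response of the maximizer to a small linear tilt of the objective. A gain of $\Delta$ forces $\Lambda\ge\Delta/\kappa'(1)$. We show that if all near-maximizers have inner products at least $q\ge0$, then $\Lambda^2\kappa''(q)\le1$. For classical spin glasses, conditions of this type go back to de Almeida and Thouless (1978) and Plefka (1982). The proofs we know of, such as Toninelli (2002), compare explicit formulas for the free energy. Ours obtains the condition from the positivity of a Gram matrix.

**Remark 2.** The results extend to trained two-layer networks in two ways.

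(a) If training moves $\theta$ by $o(\sqrt d)$ in operator norm, the output changes uniformly by $o(\sqrt d)$. All our bounds on $\mathrm{AD}_\tau$ then persist, however the new weights were chosen.

(b) If training moves $\theta$ by $o(\sqrt h)$ in operator norm, the features remain regular. Add independent $N(0,\alpha^2)$ noise to the output weights. After division by $\alpha$, the network has the form $F+f$, where $F$ is the trained network divided by $\alpha$. Theorem 1 applies, with $\alpha\Delta\sqrt d$ the amount by which the noise helps the attacker.

## 3 $\mathcal L_2$ ATTACK

### 3.1 The exact attack difference

For $\mathcal R=\{\|z\|\le\epsilon\}$, the attack set is the cap
$$\mathcal T=\{u\in S^{d-1}:u\cdot x\ge\sqrt r\},\qquad r=1-\epsilon^2 .$$
The function $(s-r)\kappa''(s)-\kappa'(s)$ is negative at $r$ and strictly increasing on $[r,1)$. Let $q_*$ be its root if it has one in this interval, and let $q_*=1$ otherwise. Put
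$$\delta_*=\arccos q_*,\qquad B_*^2=\frac{\kappa'(q_*)}{q_*-r}.$$

We also perturb the first layer. Let $\theta_t=t\theta+\sqrt{1-t^2}\,\tilde\theta$, where $\tilde\theta$ is an independent copy of $\theta$. Write $u_\theta$ for any exact maximizer of $f_\theta$ on $\mathcal T$.

**Theorem 3.** *Consider the network (1) with $0<\epsilon\le1/\sqrt2$. Assume that $q_*=1$, or that $(\kappa'')^{-1/2}$ is concave on $[q_*,1)$.*

*(i) For every $\eta>0$ and all sufficiently small $\tau>0$, with probability tending to 1,*
$$\delta_*\le\mathrm{AD}_\tau(f_\theta)\le\delta_*+\eta .$$

*(ii) For every $t\in(0,1)$, $u_\theta\cdot u_{\theta_t}\to q_t$ in probability, where $q_t$ is the unique solution in $(r,q_*)$ of*
$$t\kappa'(tq)=B_*^2(q-r).$$
*Moreover, $q_t\to q_*$ as $t\to1$.*

The proof is in Appendix C. By (ii), the attack difference is also the angle by which the exact attack jumps under a small relative perturbation of the weights. Here $d\to\infty$ first and $t\to1$ afterwards.

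### 3.2 ReLU and smooth activations

**Corollary 4.** *For ReLU, Theorem 3 applies to all $\epsilon\le1/\sqrt2$ when $L=1$, and to all sufficiently small $\epsilon$ for each fixed $L$. For $L=1$,*
$$\epsilon^2=1-\cos\delta_*+(\pi-\delta_*)\sin\delta_* .\tag{4}$$
*For each $L$, as $\epsilon\to0$, we have $\delta_*=L\epsilon^2/\pi+O(\epsilon^4)$, and the limit of $d^{-1/2}\max_{\mathcal T}f_\theta$ is $\epsilon(1+o(1))$.*

For ReLU, $\kappa''(\cos\delta)\sim L/(\pi\delta)$, so Theorem 1 gives the bound $(1-o(1))L\Delta^2/\pi$ as $\Delta\to0$. Thus, to leading order, the $\mathcal L_2$ ball has the smallest attack difference among all attack sets with the same gain.

**Corollary 5.** *Let $\epsilon_c^2=\kappa'(1)/\kappa''(1)$ and $0<\epsilon\le1/\sqrt2$. If $\epsilon\le\epsilon_c$, then Theorem 3 holds with $\delta_*=0$. If $\epsilon>\epsilon_c$, then there is $\delta>0$ such that, for every $\tau>0$, $\mathrm{AD}_\tau(f_\theta)\ge\delta$ with probability tending to 1.*

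Corollary 5 needs no concavity assumption. If $\phi'$ is absolutely continuous and $\chi=\mathbb E\phi'(Z)^2$, the chain rule gives
$$\epsilon_c^2=\frac{\mathbb E\phi'(Z)^2}{\mathbb E\phi''(Z)^2}\cdot\frac1{1+\chi+\dots+\chi^{L-1}} .$$
A smooth activation thus removes the attack difference up to a radius that shrinks with curvature and depth.

## 4 EFFECT ON THE TRAINING GRADIENT

The gradient that adversarial training assigns to one sample is a scalar multiple of $\nabla_\theta f_\theta(u)$, where $u$ is the attacked input. This section takes $L=1$ and assumes that $\phi'$ is right-continuous and of bounded variation.

**Theorem 6.** *(i) For ReLU, any attack set with gain $\Delta$ as in Theorem 1 (with $F=0$), and any $\tau>0$, with probability tending to 1 there are $\tau$-optimal attacks $u,v$ with*
$$\frac{\|\nabla_\theta f_\theta(u)-\nabla_\theta f_\theta(v)\|_F}{\|\nabla_\theta f_\theta(u)\|_F}\ge\frac{\sqrt2\,\Delta}\pi-o(1).$$

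*(ii) Under the conditions of Theorem 3, with the inner limit in probability,*
$$\lim_{t\to1}\lim_{d\to\infty}\frac{\|\nabla_\theta f_\theta(u_\theta)-\nabla_\theta f_{\theta_t}(u_{\theta_t})\|_F^2}{\|\nabla_\theta f_\theta(u_\theta)\|_F^2}=2-\frac{2q_*\kappa'(q_*)}{\kappa'(1)} .\tag{5}$$
*The corresponding limit at the clean input $x$ is zero.*

The proof is in Appendix D. For ReLU, the square root of (5) is $\sqrt2\,\epsilon/\pi+O(\epsilon^3)$. So the jump of the gradient is of first order in $\epsilon$, although the jump of the attack is of second order. Solving (4) gives a gradient jump of about 4.5% at $\epsilon=0.1$ and 24% at $\epsilon=0.5$. For a smooth activation with $\epsilon\le\epsilon_c$, the jump is zero.

**Remark 3.** The surrogate attack of Xing et al. (2021) rescales the attack where the input gradient of the loss is small. The jump in (5) has a different cause: the attacker has several almost equally good directions.

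## 5 CONCLUSION AND FUTURE WORKS

In wide random networks, a kink in the activation forces a positive attack difference for every attack set with gain of order $\sqrt d$. For $\mathcal L_2$ attacks, the attack difference can be computed and determines the jump of the training gradient. A smooth activation removes both up to a sharp radius.

Three questions remain open. First, we do not cover fully trained networks beyond Remark 2. Second, we describe all near-optimal attacks, but not the particular pair returned by two runs of projected gradient ascent. Finally, for $\mathcal L_\infty$ attacks we have only a lower bound, and we do not know whether smooth activations have a positive critical radius there.

## APPENDIX

Section A replaces the network by a Gaussian process. Section B proves Theorem 1 and Corollary 2. Section C proves Theorem 3 and Corollaries 4 and 5. Section D proves Theorem 6. We abbreviate "with probability tending to 1" to "w.h.p."

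## A Reduction to a Gaussian process

Let $G_p(u)=\langle g_p,u^{\otimes p}\rangle$, where the $g_p$ are independent tensors with i.i.d. $N(0,1)$ entries. Then $G=\sum_p\sqrt{c_p}\,G_p$ has covariance $\kappa(u\cdot v)$. Since $1-s^p\le p(1-s)$ on $[-1,1]$,
$$\kappa(1)-\kappa(s)\le\kappa'(1)(1-s).\tag{6}$$
Hence $\mathbb E(G(u)-G(v))^2\le\kappa'(1)\|u-v\|^2$. The Sudakov–Fernique inequality gives $\mathbb E\max G\le\sqrt{\kappa'(1)d}$.

**Lemma 1.** *The features $\Phi_L$ in (1) are regular on events of probability tending to 1.*

*Proof.* W.h.p. $\|W_k\|\le3\sqrt h$ for all $k$, and then $\Phi_L$ is $(3\,\mathrm{Lip}\,\phi)^L$-Lipschitz. Fix $u,v$. Given layer $k-1$, the Gram matrix of $\Phi_k(u),\Phi_k(v)$ is an average of $h$ independent subexponential terms. Their mean is a continuous function of the previous Gram matrix. Bernstein's inequality and induction on $k$ give
$$P\big(|\Phi_L(u)^\top\Phi_L(v)-\kappa(u\cdot v)|>\eta\big)\le Ce^{-c(\eta)h}$$
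uniformly in $u,v$. Take a union bound over pairs in an $\eta$-net of size $(3/\eta)^d$, and use $h/d\to\infty$ and the Lipschitz bound. ∎

**Lemma 2.** *Let $X,X'$ be centered Gaussian processes on a compact subset of the ball of radius 2 in $\mathbb R^{2d}$. Assume that they have variances at most $C$ and are $C$-Lipschitz as maps into $L^2$. The following hold uniformly in the index set and in the bounded function $F$.*

*(a) For $\eta\le1/2$, $\mathbb E\sup_{\|\omega-\omega'\|\le\eta}|X(\omega)-X(\omega')|\le C'\eta\sqrt{d\log(1/\eta)}$.*

*(b) The supremum in (a) and $\sup(F+X)$ have variance $O(1)$.*

*(c) If the covariances of $X$ and $X'$ differ uniformly by $o(1)$, then $\mathbb E\sup(F+X)-\mathbb E\sup(F+X')=o(\sqrt d)$.*

*Proof.* Part (a) is Dudley's bound, and (b) is Gaussian concentration.

For (c), partition the index set into $N\le(C/\eta)^{2d}$ cells of diameter at most $\eta$. On each cell, replace $F$ by its supremum and the processes by their values at one point. The error is controlled by (a). Chatterjee (2005) shows that two Gaussian vectors in $\mathbb R^N$ with equal means, whose mean squared increments differ by at most $\gamma$, have expected maxima within $\sqrt{\gamma\log N}$. Apply this, let $d\to\infty$, and then let $\eta\to0$. ∎

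## B Proofs for general attacks

We first set up the main lemma. Let $\mathcal T$ be finite and fix $\beta>0$. The *Gibbs measure* gives $u\in\mathcal T$ a weight proportional to $\exp\{\beta\sqrt d\,(F+G)(u)\}$. *Replicas* are conditionally independent draws from it. The symbol $\mathbb E$ averages over both the processes and the replicas.

Fix an integer $P\ge2$ and put
$$\zeta(s)=\sum_{p=1}^Pc_ps^p,\qquad G_{\le P}=\sum_{p=1}^P\sqrt{c_p}\,G_p .$$
Assume that $c_1,\dots,c_P>0$ and that, for a replica $u$ and some constants $e_p$,
$$d^{-1/2}G_p(u)\to e_p\quad\text{in probability},\qquad 1\le p\le P.\tag{7}$$

The injective norm of $g_p$ has mean $O(\sqrt d)$ and Gaussian tails. So $d^{-1/2}\sup|G_p|$ and $d^{-1/2}\sup\|\nabla G_p\|$ have bounded moments of all orders and are w.h.p. bounded by constants. Consequently, terms below that vanish in probability can be dropped inside expectations.

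For two replicas $u,\tilde u$, Gaussian integration by parts gives
$$\mathbb E\,d^{-1/2}G_p(u)=\beta\sqrt{c_p}\,\big(1-\mathbb E(u\cdot\tilde u)^p\big).$$
Thus $m_p=\lim\mathbb E(u\cdot\tilde u)^p$ exists for $p\le P$, and $e_p=\beta\sqrt{c_p}(1-m_p)$. With $m_0=1$, define
$$\Lambda=\beta(1-m_1),\qquad \Omega=\beta\sum_{p=1}^Ppc_p(1-m_{p-1}).$$

Next take $0<t_1<t_2<1$ and two groups $I,J$ of $n$ indices each. Writing $[i]$ for the group of $i$, set
$$G^i=\sqrt{t_1}\,G^0+\sqrt{t_2-t_1}\,G^{[i]}+\sqrt{1-t_2}\,\hat G^i,$$
where the processes on the right are independent copies of $G$. The correlation $t_{ij}$ of $G^i$ and $G^j$ is 1 if $i=j$, is $t_2$ for distinct indices in one group, and is $t_1$ across groups. Such tree-correlated copies are used by Huang and Sellke (2022).

Let $u^i=u^{i,1},u^{i,2},\dots$ be replicas for $F+G^i$. Put
$$R_{ij}=u^i\cdot u^j,\qquad D^i=d^{-1/2}\nabla G^i_{\le P}(u^i),\qquad w^i=u^i-\Lambda(D^i-\Omega u^i).$$
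In spin glass terms, $D^i-\Omega u^i$ is the local field with its Onsager correction.

**Lemma 3.** *For $i\ne j$ and every continuous function $\Psi$ of the matrix $(R_{kk'})$,*
$$\mathbb E\,\Psi\,w^i\cdot w^j=\mathbb E\,\Psi\,\big(R_{ij}-\Lambda^2t_{ij}\zeta'(R_{ij})\big)+o(1).$$

*Proof.* By uniform approximation, we may take $\Psi$ to be a polynomial. Write $\simeq$ for equality up to $o(1)$. Steps 1 and 2 follow ideas of Ghirlanda and Guerra (1998) and Chen and Panchenko (2013).

**Step 1: other copies cannot tell replicas apart.** Call a vector $z$ *external to $k$* if it is a replica of another copy or equals $D^j$ for some $j\ne k$. It is then independent of $\hat G^k$.

Write $\hat G^k_1(u)=g\cdot u$. Integration by parts in $g$ gives
$$\mathbb E(g\cdot z)(z\cdot u^k)=\tfrac12\beta\sqrt{dc_1(1-t_2)}\ \mathbb E\big(z\cdot(u^{k,1}-u^{k,2})\big)^2 .$$
The left side is at most $\mathbb E\|z\|^2=O(1)$. Therefore
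$$z\cdot(u^{k,1}-u^{k,2})\to0\quad\text{in probability}.\tag{8}$$

**Step 2: inner products within one copy decouple.** Fix $k$ and write $Q_{bb'}=u^{k,b}\cdot u^{k,b'}$. By Gaussian regression, $\hat G^k_p$ is $\sqrt{1-t_2}\,G^k_p$ plus a process of bounded variance that is independent of $(G^k,u^k)$. So (7) gives
$$d^{-1/2}\hat G_p^k(u^k)\to\sqrt{1-t_2}\,e_p .$$

Let $\Xi$ be a polynomial in inner products among external vectors and $u^{k,1},\dots,u^{k,N}$. Evaluate $\mathbb E\,\Xi\,d^{-1/2}\hat G^k_p(u^k)$ once by this limit and once by integration by parts in $\hat G_p^k$. After division by $\beta\sqrt{c_p(1-t_2)}$, we get
$$N\,\mathbb E\,\Xi\,Q_{1,N+1}^p\simeq m_p\,\mathbb E\,\Xi+\sum_{b=2}^N\mathbb E\,\Xi\,Q_{1b}^p .$$

Let $\Theta$ be such a polynomial involving only external vectors and $u^k$. Use the identity first with $N=1$ and $\Xi=\Theta$. Then use it with $N=2$, exponent 1, and $\Xi=\Theta Q_{12}^p$. This gives
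$$\mathbb E\,\Theta Q_{12}^p\simeq m_p\,\mathbb E\,\Theta\quad(p\le P),\qquad 2\,\mathbb E\,\Theta Q_{12}^pQ_{13}\simeq(m_1m_p+m_{p+1})\,\mathbb E\,\Theta\quad(p<P).\tag{9}$$
By (8), the vector $u^k$ in $\Theta$ can be replaced by any other replica of copy $k$. So (9) remains true after any permutation of the replica labels in the $Q$'s.

**Step 3: integration by parts in $D^i$.** We have
$$\mathrm{Cov}\big(\nabla G^i_{\le P}(u),G^k(v)\big)=t_{ik}\,\zeta'(u\cdot v)\,v .$$
Let the vector $Y$ be a function of the first $N_k\ge1$ replicas of each copy $k$, and let $\Gamma(v)=\zeta'(u^i\cdot v)\,Y\cdot v$. Then
$$\mathbb E\,D^i\cdot Y=\beta\sum_kt_{ik}\,\mathbb E\Big[\sum_{b=1}^{N_k}\Gamma(u^{k,b})-N_k\Gamma(u^{k,N_k+1})\Big].\tag{10}$$
We apply this three times. Write $R=R_{ij}$ and $K=t_{ij}\zeta'(R)$.

First take $Y=\Psi u^j$. The terms $k\notin\{i,j\}$ vanish by (8). Again by (8), the terms $k=i$ and $k=j$ are, up to $o(1)$,
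$$\beta\,\mathbb E\,\Psi R\,\big[\zeta'(1)-\zeta'(u^{i,1}\cdot u^{i,2})\big]\qquad\text{and}\qquad\beta\,\mathbb E\,\Psi K\,\big[1-u^{j,1}\cdot u^{j,2}\big].$$
Hence (9) gives
$$\mathbb E\,\Psi\,D^i\cdot u^j\simeq\mathbb E\,\Psi\,(\Omega R+\Lambda K).\tag{11}$$

Next apply (10) to $D^j$ with $Y=\Psi(u^{j,1}-u^{j,2})$. By (8), only $k=j$ contributes. With $Q$ referring to copy $j$, its contribution is
$$\beta\,\mathbb E\,\Psi\,\big[\zeta'(1)(1-Q_{12})+\zeta'(Q_{12})(Q_{12}-1)-2\zeta'(Q_{13})(Q_{13}-Q_{23})\big].$$
For each monomial $s^p$ of $\zeta'$, (9) replaces the bracket by
$$(1-m_1)+(m_{p+1}-m_p)-2m_{p+1}+(m_1m_p+m_{p+1})=(1-m_1)(1-m_p).$$
Thus
$$\beta\,\mathbb E\,\Psi\,D^j\cdot(u^{j,1}-u^{j,2})\simeq\Lambda\Omega\,\mathbb E\,\Psi.\tag{12}$$

Finally take $Y=\Psi D^j$. This also depends on the Gaussian variables directly, so (10) gains the term
$$d^{-1}t_{ij}\,\mathbb E\,\Psi\,\big[d\,\zeta'(R)+R\zeta''(R)\big]\simeq\mathbb E\,\Psi K .$$
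The terms $k\notin\{i,j\}$ vanish by (8). By (8) and (9), the term $k=i$ is $\simeq\Omega\,\mathbb E\,\Psi D^j\cdot u^i$, which (11) evaluates. By (8), and by (12) with $\Psi K$ in place of $\Psi$, the term $k=j$ is $\simeq\Lambda\Omega\,\mathbb E\,\Psi K$. Altogether,
$$\mathbb E\,\Psi\,D^i\cdot D^j\simeq\mathbb E\,\Psi\,(K+\Omega^2R+2\Lambda\Omega K).\tag{13}$$

From (11) and (13),
$$\mathbb E\,\Psi\,(D^i-\Omega u^i)\cdot u^j\simeq\Lambda\,\mathbb E\,\Psi K,\qquad \mathbb E\,\Psi\,(D^i-\Omega u^i)\cdot(D^j-\Omega u^j)\simeq\mathbb E\,\Psi K .$$
Expanding $w^i\cdot w^j$ gives the claim. ∎

**Proof of Theorem 1.** Normalize $\max F=0$ and let $q=\cos\delta\ge0$. With $H=F+G$, define
$$M=d^{-1/2}\,\mathbb E\max_{\mathcal T}H,\qquad M^\delta=d^{-1/2}\,\mathbb E\max_{u,v\in\mathcal T,\ u\cdot v\le q}\{H(u)+H(v)\},$$
where an empty maximum is $-\infty$. By Lemma 2(b,c), $\liminf M\ge\Delta$, and it suffices to prove $2M-M^\delta\to0$. Suppose instead that along a subsequence
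$$\liminf(2M-M^\delta)>\tau_0>0.\tag{14}$$

**Step 1: reduction to the setting of Lemma 3.** By (3), we can choose $P$ such that
$$\liminf M>\kappa'(1)/\sqrt{\zeta''(q)}.\tag{15}$$

Partition $\mathcal T$ into at most $(C/\eta)^d$ cells of diameter at most $\eta$. Keep one point per cell at which $F$ is within 1 of its supremum over the cell. This cannot increase $M^\delta$. By Lemma 2(a), it decreases $M$ by at most $C'\eta\sqrt{\log(1/\eta)}+o(1)$. For small $\eta$, (14) and (15) therefore still hold, and now $\log|\mathcal T|\le C_1d$. Fix $\beta$ so large that $C_1/\beta$ is less than both $\tau_0/6$ and the slack in (15).

Let $Z(b)$ be the normalizing constant of the Gibbs measure when $(\sqrt{c_p})_{1\le p\le P}$ is replaced by $b\in\mathbb R^P$. The functions $d^{-1}\mathbb E\log Z(b)$ are convex and locally bounded, uniformly in $d$. Along a further subsequence they converge to a convex function $\mathcal F$. By Gaussian concentration, $d^{-1}\log Z(b)\to\mathcal F(b)$ in probability.

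Choose a point $b$ of differentiability of $\mathcal F$, with positive coordinates, so close to $(\sqrt{c_p})$ that all the strict inequalities above survive. This is possible because $\mathbb E\sup|G_p|=O(\sqrt d)$. Rename $c_p=b_p^2$.

Let $\mathbf e_p$ be the $p$th coordinate vector. For $\eta',\lambda>0$, Markov's inequality bounds the Gibbs probability of $\{\pm\beta d^{-1/2}G_p(u)\ge\pm\partial_p\mathcal F(b)+\eta'\}$ by
$$e^{-\lambda d(\pm\partial_p\mathcal F(b)+\eta')}\,Z(b\pm\lambda\mathbf e_p)/Z(b).$$
For small $\lambda$ this tends to zero in probability. Thus (7) holds.

**Step 2: the response $\Lambda$ is large.** The entropy of the Gibbs measure is at most $C_1d$, and $F\le0$. Integration by parts and (6) give
$$M-\frac{C_1}\beta\le d^{-1/2}\,\mathbb E\,G(u)=\beta\,\mathbb E[\kappa(1)-\kappa(u\cdot\tilde u)]\le\kappa'(1)\Lambda+o(1).$$
By (15) and the choice of $\beta$, we get $\Lambda^2\zeta''(q)>1$.

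**Step 3: replicas of all copies are close.** Since $C_1/\beta<\tau_0/6$, w.h.p.
$$(F+G^j)(u^j)\ge(M-\tau_0/6)\sqrt d .$$
Choose $t_1<t_2<1$ so close to 1 that $t_2\Lambda^2\zeta''(q)>1$ and that w.h.p. $\sup|G^i-G^j|\le\tau_0\sqrt d/6$. Then w.h.p. the function $F+G^i$ is at least $(M-\tau_0/3)\sqrt d$ at both $u^i$ and $u^j$. By (14) and Lemma 2(b),
$$R_{ij}\ge q\quad\text{w.h.p., for all }i,j.\tag{16}$$

**Step 4: a Gram matrix fails to be positive.** The law of $R_{ij}$ for $i\in I$, $j\in J$ does not depend on $n$. Pass to a subsequence along which it converges, and take $s_0$ in the support of the limit. By (16), $s_0\ge q$. Define
$$\ell(s)=s-\Lambda^2t_2\big[\zeta'(s_0)+\zeta''(s_0)(s-s_0)\big],\qquad \varrho=\tfrac12\Lambda^2(t_2-t_1)\zeta'(s_0)>0 .$$
The affine function $\ell$ has negative slope. Since $\zeta'$ is convex on $[0,1]$,
$$s-\Lambda^2t_2\zeta'(s)\le\ell(s)\qquad\text{for }s\in[0,1].$$
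By continuity,
$$s-\Lambda^2t_1\zeta'(s)\ge\ell(s)+\varrho\qquad\text{for $s$ in a neighborhood of }s_0 .$$

Take a continuous $\psi\ge0$ supported in this neighborhood, with $\psi(s_0)>0$, and let $\Psi=\prod_{i\in I,j\in J}\psi(R_{ij})$. Given $G^0,G^I,G^J$, the vectors $u^i$ are independent, and identically distributed within each group. Two applications of Jensen's inequality give
$$\mathbb E\Psi\ge\big(\mathbb E\psi(R_{ij})\big)^{n^2},\qquad i\in I,\ j\in J .$$
So $\liminf\mathbb E\Psi>0$ for each fixed $n$.

Let $\sigma_i=1/n$ on $I$ and $\sigma_i=-1/n$ on $J$. When $\Psi>0$ and the event in (16) holds,
$$\begin{aligned}\sum_{i\ne j}\sigma_i\sigma_j\big(R_{ij}-\Lambda^2t_{ij}\zeta'(R_{ij})\big)&\le\sum_{i\ne j}\sigma_i\sigma_j\ell(R_{ij})-2\varrho\\&=\ell'\,\Big\|\sum_i\sigma_iu^i\Big\|^2-\frac{2\ell(1)}n-2\varrho\ \le\ \frac{2|\ell(1)|}n-2\varrho .\end{aligned}$$
Also $\|w^i\|\le C_2$ w.h.p., where $C_2$ does not depend on $n$. Lemma 3 now gives
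$$0\le\mathbb E\,\Psi\,\Big\|\sum_i\sigma_iw^i\Big\|^2\le\Big(\frac{2C_2^2+2|\ell(1)|}n-2\varrho\Big)\mathbb E\Psi+o(1).$$
For a large fixed $n$, the right side is eventually negative. This contradiction rules out (14). ∎

**Proof of Corollary 2.** Here $\kappa'(1)=1$, so $\Delta\le1$. By (2), condition (3) reads $\sin\delta<\Delta^2/\pi$, which holds for $\delta=\Delta^2/\pi$.

For the $\mathcal L_\infty$ attack, $c_1=1/2$, and Jensen's inequality gives $\mathbb E\max G\ge2^{-1/2}\,\mathbb E\max_{\mathcal T}g_1\cdot u$. Take $z=\epsilon\,\mathrm{sign}(g_1)/\sqrt d$. Then $\|x+z\|^2\to1+\epsilon^2$ and $d^{-1/2}g_1\cdot(x+z)\to\epsilon\sqrt{2/\pi}$. By Lemma 2(c), we may take $\Delta^2=\epsilon^2/(\pi(1+\epsilon^2))$. ∎

## C Proofs for the $\mathcal L_2$ attack

Let $\kappa_t(s)=\kappa(ts)$ in this section, and let $B=\sqrt{\kappa''}$ on $[q_*,1)$. If $q_*<1$, then $B(q_*)=B_*$. If $q_*=1$, set $B(1)=B_*$; all integrals over $[q_*,1]$ are then zero. Define
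$$V=B_*(q_*-r)+\int_{q_*}^1B=\frac{\kappa'(q_*)}{B_*}+\int_{q_*}^1\frac{\kappa''}B.\tag{17}$$

In both cases $\kappa''(q_*)\le B_*^2$. Hence, for $t\in(0,1]$, the function
$$j_t(q)=\kappa_t'(q)-B_*^2(q-r)$$
is strictly decreasing on $[0,q_*]$. We have $j_t(r)>0$ and $j_t(q_*)\le0$, with equality only for $t=1$. So $j_t$ has a unique root $q_t\in(r,q_*]$, and $q_t\to q_1=q_*$ as $t\to1$.

The next lemma is a version of the constructions of Bolthausen (2014), Subag (2021) and Sellke (2021). We give a proof that covers singular kernels. It needs no concavity assumption.

**Lemma 4.** $\liminf d^{-1/2}\,\mathbb E\max_{\mathcal T}G\ge V$.

*Proof.* For a power series $\xi$ with nonnegative coefficients, let $E(\xi,\rho,N)\ge0$ be the expected maximum of the Gaussian process with covariance $\xi(v\cdot v')$ on $\{v\in\mathbb R^N:\|v\|^2=\rho\}$. This process is $\sqrt{\xi'(0)}\,g\cdot v$ plus an independent remainder. Restricting to $v=\sqrt b\,g/\|g\|+v'$ with $v'\perp g$ gives
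$$E(\xi,\rho,N)\ge\sqrt{b\,\xi'(0)}\ \mathbb E\|g\|+E(\tilde\xi,\rho-b,N-1),\qquad\tilde\xi(s)=\xi(b+s)-\xi'(0)(b+s).$$

Start on the boundary of the cap, where $\xi(s)=\kappa(r+s)$, and iterate. For any $r=s_0<\dots<s_K\le1$, with the convention $\kappa'(s_{-1})=0$, the lower limit in the lemma is at least
$$\sum_{k=1}^K\sqrt{(s_k-s_{k-1})\big(\kappa'(s_{k-1})-\kappa'(s_{k-2})\big)} .$$

First use $s_k=r+\kappa'(s_{k-1})/B_*^2$. This sequence increases to $q_*$, and the $k$th term equals $B_*(s_k-s_{k-1})$. After many such steps, continue to 1 on a fine uniform mesh, whose terms approximate $\int\sqrt{\kappa''}$. The sum can thus be made at least $V-\eta$ for any $\eta>0$. ∎

Now let $G'$ be a copy of $G$, jointly Gaussian with it, with $\mathbb EG(u)G'(v)=\kappa_t(u\cdot v)$. Since $\epsilon\le1/\sqrt2$, inner products in $\mathcal T$ lie in $[2r-1,1]\subset[0,1]$. For $q$ in this range, set
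$$\rho_\pm(s)=s\pm(s\wedge q),\qquad \nu_\pm(s)=\kappa'(s)\pm\kappa_t'(s\wedge q).$$
These functions are nonnegative and nondecreasing. The following is a form of the interpolation bound of Guerra (2003) and Talagrand (2006).

**Lemma 5.** *Let $\tilde\gamma$ be positive and nondecreasing on $[q_*,1)$. Let $B_\pm>0$ be integrable with $dB_\pm=\tilde\gamma\,d\nu_\pm$. Then*
$$\frac1{\sqrt d}\,\mathbb E\max_{\substack{u,v\in\mathcal T\\u\cdot v=q}}\{G(u)+G'(v)\}\le\frac12\sum_\pm\Big[\Big(B_\pm\rho_\pm+\frac{\nu_\pm}{B_\pm}\Big)(q_*)+\int_{q_*}^1\Big(B_\pm\,d\rho_\pm+\frac{d\nu_\pm}{B_\pm}\Big)\Big]-rB_+(q_*).\tag{18}$$

*Proof.* Approximate $\tilde\gamma$ from below, keeping $B_\pm(q_*)$ fixed. By dominated convergence, we may assume $\tilde\gamma=\gamma_k$ on $[s_{k-1},s_k)$, where $q_*=s_0<\dots<s_K=1$ and $0<\gamma_1<\dots<\gamma_K$. If $q_*=1$, take $K=0$. It suffices to bound the maximum over a finite set $\mathcal U$ of pairs. Take $\beta>\gamma_K$.

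We use the Ruelle cascade $(\pi_\alpha)_{\alpha\in\mathbb N^K}$ with parameters $\gamma_k/\beta$. These random probability weights have the following property (Panchenko, 2013, Theorem 2.9). Attach independent standard Gaussian vectors to the vertices of the tree. Let $U_\alpha$ be a fixed Lipschitz function $U$ of the vectors on the path to $\alpha$. Then
$$\mathbb E\log\sum_\alpha\pi_\alpha e^{\beta dU_\alpha}=\beta d\,\mathbb EU^{(0)},\qquad U^{(K)}=U,\quad U^{(k-1)}=\frac1{\gamma_kd}\log\mathbb E_ke^{\gamma_kdU^{(k)}},\tag{19}$$
where $\mathbb E_k$ averages over level $k$.

For leaves $\alpha,\alpha'$ whose last common ancestor has depth $k$, write $s=s_k$. Let $Y_+^\alpha,Y_-^\alpha\in\mathbb R^d$ and $Z^\alpha\in\mathbb R$ be independent Gaussian families with covariances $\nu_+(s)I$, $\nu_-(s)I$ and $\sum_\pm\int_0^s\rho_\pm\,d\nu_\pm$. With $\omega_\pm=(u\pm v)/\sqrt2$, compare
$$X_1=G(u)+G'(v)+Z^\alpha,\qquad X_2=Y_+^\alpha\cdot\omega_++Y_-^\alpha\cdot\omega_- .$$

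The covariance of $X_1$ minus that of $X_2$ is $4c_0$ plus four terms. Two have the form $\kappa(R)-\kappa(s)-\kappa'(s)(R-s)$, with $R=u\cdot u'$ or $v\cdot v'$. The other two have the same form with $\kappa_t$, $s\wedge q$, and $R=u\cdot v'$ or $v\cdot u'$. All four are nonnegative by convexity on $[0,1]$, and they vanish on the diagonal. Gaussian interpolation therefore gives
$$\mathbb E\log\sum_{\alpha,\,\mathcal U}\pi_\alpha e^{\beta\sqrt dX_1}\le\mathbb E\log\sum_{\alpha,\,\mathcal U}\pi_\alpha e^{\beta\sqrt dX_2}.$$
Apply (19) on both sides, divide by $\beta d$, and let $\beta\to\infty$. With $U=d^{-1/2}\max_{\mathcal U}X_2$, this yields
$$d^{-1/2}\,\mathbb E\max_{\mathcal U}\{G(u)+G'(v)\}+\frac12\sum_\pm\int_{q_*}^1\rho_\pm\,dB_\pm\le\mathbb EU^{(0)} .$$

We have $\|\omega_\pm\|^2=\rho_\pm(1)$ and $x\cdot\omega_+\ge\sqrt{2r}$. So, for $\mu_+=\sqrt{2r}\,B_+(q_*)$ and $\mu_-=0$,
$$U\le\sum_\pm\Big[\frac{B_\pm(1)\rho_\pm(1)}2+\frac{\|d^{-1/2}Y_\pm+\mu_\pm x\|^2}{2B_\pm(1)}\Big]-\mu_+\sqrt{2r}.$$
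The recursion in (19) is monotone. By a Gaussian integral, its $k$th step maps
$$\frac{\|y\|^2}{2B_\pm(s_k)}\qquad\text{to}\qquad\frac{\|y\|^2}{2B_\pm(s_{k-1})}+\frac12\int_{s_{k-1}}^{s_k}\frac{d\nu_\pm}{B_\pm} .$$
Hence
$$\mathbb EU^{(0)}\le\frac12\sum_\pm\Big[B_\pm(1)\rho_\pm(1)+\frac{\nu_\pm(q_*)}{B_\pm(q_*)}+\int_{q_*}^1\frac{d\nu_\pm}{B_\pm}\Big]-rB_+(q_*).$$
Integrating $\int\rho_\pm\,dB_\pm$ by parts gives (18). ∎

**Proof of Theorem 3.** We choose the parameters in (18) in the manner of Chen et al. (2015) and Chen and Sen (2017). For $t<1$ we consider all $q\in[2r-1,1]$. For $t=1$ we consider only $q\le q_*$.

Let $\gamma=-(1/B)'$ on $[q_*,1)$. It is positive and integrable, it is nondecreasing by assumption, and $B'=\gamma\kappa''$. For $|\lambda|\le B_*/2$, set
$$\tilde\gamma=\frac{\gamma}{1+\mathbf 1_{\{s<q\}}\kappa_t''/\kappa''},\qquad B_+=B+\lambda,\qquad B_-(s)=B(s)-\lambda+2\int_{s\wedge q}^q\tilde\gamma\,\kappa_t'' .$$
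Then $dB_\pm=\tilde\gamma\,d\nu_\pm$. Because $\kappa''$ has nonnegative coefficients, $\log\kappa''(e^y)$ is convex in $y$. So $\kappa_t''/\kappa''$ is nonincreasing and $\tilde\gamma$ is nondecreasing, as Lemma 5 requires.

Denote the right side of (18) by $\mathcal P(q,\lambda)$. It is continuous, by dominated convergence. Substituting $B$ for both $B_+$ and $B_-$ in that expression gives exactly $2V$. There are two cases.

- If $q\le q_*$, then $\mathcal P(q,0)=2V$ and $\partial_\lambda\mathcal P(q,0)=-j_t(q)/B_*^2$. This derivative is nonzero unless $q=q_t$.
- If $q>q_*$ and $t<1$, take $\lambda=0$. Then $B_-=B$ on $[q,1)$, while $B_->B$ and $\rho_-=0$ on $[q_*,q)$. Since $\nu_-(q_*)>0$, we get $\mathcal P(q,0)<2V$.

Thus the continuous function $\min_\lambda\mathcal P(q,\lambda)$ is at most $2V$, with strict inequality for $q\ne q_t$.

To pass to a range of inner products, take a fine finite grid of angles that includes 0. The cap is geodesically convex, so any pair can be moved onto the grid by sliding $v$ slightly towards $u$. Lemma 2(a,b) then gives, for every compact set $\mathcal Q$ of values of $q$ (with $\mathcal Q\subset[2r-1,q_*)$ if $t=1$),
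$$\limsup d^{-1/2}\,\mathbb E\max_{u\cdot v\in\mathcal Q}\{G(u)+G'(v)\}\le\max_{q\in\mathcal Q}\min_\lambda\mathcal P(q,\lambda).\tag{20}$$
Taking $t<1$ and all $q$, and using Lemma 4, we obtain $d^{-1/2}\mathbb E\max_{\mathcal T}G\to V$. If $q_t\notin\mathcal Q$, the right side of (20) is strictly less than $2V$.

The values $f_\theta(u)$ and $f_{\theta_t}(v)$ are outputs of one network with input dimension $2d$, at the inputs $(u,0)$ and $(tv,\sqrt{1-t^2}\,v)$. By Lemmas 1 and 2, the preceding limits and bounds hold in probability for $(f_\theta,f_{\theta_t})$. With $t<1$ they give (ii). With $t=1$ they give the upper bound in (i).

For the lower bound in (i), fix $\tau$. By Lemma 2(a,b), if $t$ is close to 1, then w.h.p. $\sup|f_\theta-f_{\theta_t}|\le\tau\sqrt d/2$. In that case $u_{\theta_t}$ is $\tau$-optimal for $f_\theta$. By (ii), its angle with $u_\theta$ tends to $\arccos q_t>\delta_*$. ∎

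**Proof of Corollary 4.** For $L=1$, the function $\kappa''(s)^{-1/2}=\sqrt\pi\,(1-s^2)^{1/4}$ is concave. Substituting (2) into the equation for $q_*$ gives (4).

For general $L$, one layer maps the angle $\delta$ to the angle $\vartheta(\delta)$, where
$$\pi\cos\vartheta(\delta)=\sin\delta+(\pi-\delta)\cos\delta .$$
Thus $\sin^2(\vartheta/2)$ is an analytic function of the form $\delta^2/4+O(\delta^3)$. So $\vartheta$ extends analytically to $\delta=0$, with $\vartheta(\delta)=\delta+O(\delta^2)$. By the chain rule,
$$\kappa'(\cos\delta)=\prod_{k=0}^{L-1}\Big(1-\frac{\vartheta^{\circ k}(\delta)}\pi\Big)=1-\frac{L\delta}\pi+O(\delta^2)$$
is analytic at 0. Differentiating gives $\kappa''(\cos\delta)=(L/\pi+O(\delta))/\sin\delta$.

Since $\delta=\arccos s$ is an analytic function of $\sqrt{1-s}$, we can write
$$\kappa''(s)^{-1/2}=(1-s)^{1/4}\,\varphi(\sqrt{1-s}),$$
with $\varphi$ analytic and $\varphi(0)>0$. Its second derivative is asymptotic to $-\frac3{16}\varphi(0)(1-s)^{-7/4}$, so it is concave near 1. Since $q_*>1-\epsilon^2$, Theorem 3 applies for small $\epsilon$.

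The equation for $q_*$ becomes $\epsilon^2=\pi\delta_*/L+O(\delta_*^2)$. Finally, (17) gives
$$V=\sqrt{\kappa'(q_*)(q_*-r)}+O(\delta_*^{3/2})=\epsilon(1+o(1)).\qquad∎$$

**Proof of Corollary 5.** If $\epsilon\le\epsilon_c$, then $q_*=1$ and Theorem 3 applies. Otherwise $q_*<1$, and $B<\sqrt{\kappa''(1)}$ on $[q_*,1)$. The second expression in (17) gives $V>\kappa'(1)/\sqrt{\kappa''(1)}$. So (3) holds with $\Delta=V$ and some $\delta>0$. Apply Lemma 4 and Theorem 1. ∎

## D Proof for the training gradient

**Proof of Theorem 6.** For $t\in(0,1]$,
$$\langle\nabla_\theta f_\theta(u),\nabla_\theta f_{\theta_t}(v)\rangle=(u\cdot v)\,\frac1h\sum_{j=1}^ha_j^2\,\phi'(\theta_j\cdot u)\,\phi'(\theta_{t,j}\cdot v).$$
The function $\phi'$ is a constant plus a mixture of half-line indicators against a finite signed measure. Intersections of two half-spaces in $\mathbb R^{2d}$ have VC dimension $O(d)$, and the envelope $a_j^2$ is square integrable. The maximal inequality for VC classes therefore gives
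$$\sup_{u,v}\big|\langle\nabla_\theta f_\theta(u),\nabla_\theta f_{\theta_t}(v)\rangle-(u\cdot v)\,\kappa'(t\,u\cdot v)\big|=O_P\big(\sqrt{d/h}\big).$$

For (i), take $t=1$. All gradients have norm $1+o_P(1)$. Two gradients at inputs with angle $\delta$ have squared distance
$$2-2(1-\delta/\pi)\cos\delta+o_P(1)\ \ge\ 2\delta/\pi+o_P(1).$$
Corollary 2 provides a $\tau$-optimal pair with $\delta\ge\Delta^2/\pi$.

For (ii), Theorem 3(ii) shows that the inner limit is $2-2q_t\kappa'(tq_t)/\kappa'(1)$. Letting $t\to1$ gives (5). At the clean input, the inner limit is $2-2\kappa'(t)/\kappa'(1)$, which tends to zero. ∎
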